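# A Short Proof of the Finite Length Scaling Bound for Ternary Polar Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polar codes over ternary-input discrete memoryless channels are considered. Goldin and Burshtein found numerically that, for a fixed block error probability, a blocklength proportional to $(I(W)-R)^{-6.504}$ is sufficient, where $I(W)$ is the symmetric capacity and $R$ is the rate. Here the same statement is proved with exponent $6.5$, by a short argument that can be checked by hand. The main step is that the binary inequality $Z(W^-)\ge Z(W)\sqrt{2-Z(W)^2}$ for the Bhattacharyya parameter also holds for ternary inputs.

**Index Terms:** polar codes, scaling, ternary channels, Bhattacharyya parameter

## I. Introduction

Arıkan [1] introduced polar codes for binary-input discrete memoryless channels (DMCs), and Şaşoğlu, Telatar and Arıkan [2] extended them to prime input alphabets. For binary inputs, a blocklength polynomial in the inverse of the gap to capacity suffices [3]–[5]. On binary symmetric-output channels the degree was reduced to $4.714$ in [6] and to $4.63$ in [7], with computer assistance.

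For prime alphabets, Guruswami and Velingker [8] proved a polynomial bound of very large degree. Goldin and Burshtein [9] obtained the degree $6.504$ for ternary inputs, and later treated other primes numerically [10]. The argument of [9] tracks the symmetric capacity. It solves a two-parameter entropy minimization numerically, reads a concavity property from plots, and iterates a functional recursion one hundred times.

In this paper we prove the result of [9], with degree $6.5$, for every ternary-input DMC under successive cancellation (SC) decoding. We track the Bhattacharyya parameter instead of the capacity. Lagrange's identity and the triangle inequality then take the place of the entropy minimization, and four applications of the arithmetic–geometric mean (AM–GM) inequality take the place of the iteration. The use of a contracting potential function comes from [3]–[5], and the idea of passing to a second, flatter potential comes from [6]. Our aim is simplicity, and we do not claim that $6.5$ is the best available degree.

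## II. Preliminaries

### A. General definitions and results

Let $W(y\mid x)$ be a DMC with input alphabet $\mathbb Z_3$. Subscripts of vectors in $\mathbb R^3$ are taken modulo $3$, and $\|\cdot\|$ is the Euclidean norm. Attach to each output $y$ the vector $\mathbf a(y)$ with entries $a_x(y)=\sqrt{W(y\mid x)/3}$, and write
$$\zeta(\mathbf a)=a_0a_1+a_1a_2+a_2a_0 .$$
Then
$$\sum_y\|\mathbf a(y)\|^2=1,\qquad Z(W)\triangleq\sum_y\zeta(\mathbf a(y))\in[0,1]. \tag{1}$$
This $Z(W)$ is the average Bhattacharyya parameter of [2]. The symmetric capacity $I(W)\in[0,1]$ is measured with logarithms to base $3$. We denote by $P_e(W)$ the error probability of the maximum likelihood (ML) decision on a uniform input.

One polarization step produces the channels
$$W^+(y_1,y_2,k\mid j)=\tfrac13W(y_1\mid k+j)\,W(y_2\mid j),$$
$$W^-(y_1,y_2\mid k)=\tfrac13\sum_jW(y_1\mid k+j)\,W(y_2\mid j).$$
Let $W_0=W$, and let $W_{n+1}$ be $W_n^-$ or $W_n^+$ according to an independent fair coin. Then $W_n$ is uniformly distributed over the $N=2^n$ sub-channels $W_N^{(i)}$ of the polar code.

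We use two standard facts [1], [2]. First, the chain rule gives $I(W^-)+I(W^+)=2I(W)$, so
$$\mathrm E\,[I(W_n)]=I(W). \tag{2}$$
Second, the polar code with information set $\mathcal A$ has SC block error probability at most
$$\sum_{i\in\mathcal A}P_e\big(W_N^{(i)}\big). \tag{3}$$
This is the union bound over the position of the first wrong decision. It holds on average over uniformly chosen frozen symbols known to the decoder, and hence for some fixed choice of them.

### B. Results about the Bhattacharyya parameter

**Lemma 1.** *For every ternary-input DMC $W$, with $Z=Z(W)$,*
$$Z(W^+)=Z^2,\qquad Z\sqrt{2-Z^2}\le Z(W^-)\le 2Z+Z^2 .$$

The equality and the upper bound appear in [2, proof of Theorem 1]. The lower bound is classical for binary inputs [11, Exercise 4.62]. We are not aware of an earlier ternary version.

*Proof.* Fix $y_1,y_2$, and put $\mathbf a=\mathbf a(y_1)$, $\mathbf b=\mathbf a(y_2)$ and
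$$\mathbf u_k=(a_{k+j}b_j)_{j\in\mathbb Z_3},\qquad k\in\mathbb Z_3 .$$
The vector attached to the output $(y_1,y_2,k)$ of $W^+$ is $\mathbf u_k$. Since $\sum_k\zeta(\mathbf u_k)=\zeta(\mathbf a)\zeta(\mathbf b)$, we get $Z(W^+)=Z^2$. The vector attached to the output $(y_1,y_2)$ of $W^-$ is $(\|\mathbf u_k\|)_k$, so
$$Z(W^-)=\sum_{y_1,y_2,k}\|\mathbf u_k\|\,\|\mathbf u_{k+1}\| . \tag{4}$$

Lagrange's identity in $\mathbb R^3$ reads
$$\|\mathbf p\|^2\|\mathbf q\|^2=\langle\mathbf p,\mathbf q\rangle^2+\sum_j(p_{j+1}q_j-p_jq_{j+1})^2 .$$
Define $\mathbf d$ by $d_i=a_i^2-a_{i-1}a_{i+1}$. Applying the identity to $\mathbf a$ and its cyclic shift gives
$$\|\mathbf d\|^2=\|\mathbf a\|^4-\zeta(\mathbf a)^2 . \tag{5}$$
For $\mathbf p=\mathbf u_k$ and $\mathbf q=\mathbf u_{k+1}$, the $j$th difference in the identity is $b_jb_{j+1}d_{k+j+1}$. Indexing these differences by $i=k+j+1$, we obtain $\|\mathbf u_k\|\,\|\mathbf u_{k+1}\|=\|\mathbf w_k\|$, where
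$$\mathbf w_k=\Big(\sum_ja_{k+j}a_{k+j+1}b_j^2,\ \ (b_{i-k-1}b_{i-k}\,d_i)_{i\in\mathbb Z_3}\Big)\in\mathbb R^4 .$$
Summing over $k$ gives $\big(\zeta(\mathbf a)\|\mathbf b\|^2,\ \zeta(\mathbf b)\,\mathbf d\big)$. Hence, by (1),
$$\sum_{y_2,k}\mathbf w_k=\big(\zeta(\mathbf a),\ Z\,\mathbf d\big). \tag{6}$$
By (5), this vector has the same norm as the plane vector $\big(\sqrt{1-Z^2}\,\zeta(\mathbf a),\ Z\|\mathbf a\|^2\big)$. Now apply the triangle inequality in (4), first over $(y_2,k)$ and then over $y_1$:
$$Z(W^-)\ge\sum_{y_1}\Big\|\Big(\sqrt{1-Z^2}\,\zeta(\mathbf a),\ Z\|\mathbf a\|^2\Big)\Big\|\ge\Big\|\Big(\sqrt{1-Z^2}\,Z,\ Z\Big)\Big\|=Z\sqrt{2-Z^2}.$$

For the upper bound, $\|\mathbf w_k\|$ is at most the sum of the absolute values of its entries. For fixed $y_1$, no entry changes sign as $(y_2,k)$ varies. Since $\sum_i|d_i|\le\|\mathbf a\|^2+\zeta(\mathbf a)$, (6) yields
$$Z(W^-)\le\sum_{y_1}\Big[\zeta(\mathbf a)+Z\big(\|\mathbf a\|^2+\zeta(\mathbf a)\big)\Big]=2Z+Z^2. \qquad\blacksquare$$

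The next lemma is a routine variant of [2, Propositions 2 and 3]. Its proof is in the Appendix.

**Lemma 2.** *For every ternary-input DMC $W$, we have $P_e(W)\le Z(W)$ and $I(W)\le4\,(1-Z(W))$.*

## III. Analysis and Main Result

Put $X_n=Z(W_n)^2$, and define the increasing functions
$$L(x)=2x-x^2,\qquad U(x)=x\,(2+\sqrt x)^2,\qquad x\in[0,1].$$
Call a pair $(x,x')\in[0,1]^2$ *admissible* if $L(x)\le x'\le U(x)$. By Lemma 1, given $W_n$, the variable $X_{n+1}$ equals $X_n^2$ with probability $1/2$. Otherwise it equals some $x'$ for which $(X_n,x')$ is admissible.

We first exhibit a potential that contracts in a single step. Let
$$f(x)=x^{3/11}(1-x)^{8/11},\qquad\lambda=0.898 .$$

**Lemma 3.** *Every admissible pair satisfies $f(x^2)+f(x')\le2\lambda f(x)$.*

*Proof.* If $x\in\{0,1\}$, then $x'=x$ and both sides vanish. Assume $0<x<1$, and write $M(u,v)=u^{3/11}v^{8/11}$. Then
$$r\triangleq\frac{f(x^2)+f(x')}{f(x)}=M(x,1+x)+M\Big(\frac{x'}{x},\frac{1-x'}{1-x}\Big),$$
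and we must show that $11r\le22\lambda=19.756$. The weighted AM–GM inequality gives, for every $t>0$,
$$11\,M(u,v)\le3t^8u+8t^{-3}v . \tag{7}$$
We use four values of $t$. The coefficients below are rounded upward, so each use is a valid upper bound.

| $t$ | $1.1$ | $0.9$ | $1.37$ | $0.86$ |
|---|---|---|---|---|
| $3t^8\le$ | $6.431$ | $1.292$ | $37.23$ | $0.898$ |
| $8t^{-3}\le$ | $6.011$ | $10.974$ | $3.112$ | $12.578$ |

The function $f$ increases on $[0,3/11]$ and decreases on $[3/11,1]$. Define $x_1\le x_2$ by $U(x_1)=L(x_2)=3/11$.

*Case 1: $x\ge x_2$.* Here $f(x')\le f(L(x))$, so $r\le M(x,1+x)+M(2-x,1-x)$. Using (7) with $t=1.1$ and $t=0.9$, respectively,
$$\begin{aligned}11r&\le6.431x+6.011(1+x)+1.292(2-x)+10.974(1-x)\\&=19.569+0.176x\le19.745 .\end{aligned}$$

*Case 2: $x\le x_1$.* Here $f(x')\le f(U(x))$. With $z=\sqrt x$, we have $U(x)/x=(2+z)^2$ and
$$\frac{1-U(x)}{1-x}=1-\frac{3z^2+4z^3+z^4}{1-z^2}\le1-3z^2-4z^3 .$$
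Using (7) with $t=1.37$ and $t=0.86$, respectively,
$$\begin{aligned}11r&\le37.23z^2+3.112(1+z^2)+0.898(2+z)^2+12.578(1-3z^2-4z^3)\\&=19.282+3.592z+3.506z^2-50.312z^3\\&\le19.282+3.6z+3.5z^2-50z^3\\&=19.7518-50(z-0.18)^2(z+0.29)\le19.7518 .\end{aligned}$$

*Case 3: $x_1\le x\le x_2$.* Here we use $f(x')\le f(3/11)$, which gives
$$r\le m(x)\triangleq x^{3/11}(1+x)^{8/11}+f(3/11)\,x^{-3/11}(1-x)^{-8/11}.$$
Since $\ln(1+e^s)$ and $-\ln(1-e^s)$ are convex, both terms of $m$ are log-convex in $s=\ln x$. Thus $m$ is convex in $s$, and $m(x)\le\max\{m(x_1),m(x_2)\}$. These two numbers are the values of $r$ at the admissible pairs $(x_1,3/11)$ and $(x_2,3/11)$, which Cases 2 and 1 already cover. $\blacksquare$

Since $f\le1$, Lemma 3 implies
$$\mathrm E\,[f(X_n)]\le\lambda^n . \tag{8}$$

The information set will consist of sub-channels with $X_n$ of order $N^{-2}$ or less. At that scale $f$ is too small for Markov's inequality to be efficient. Following the idea of [6, Lemma 6], we transfer (8) to a potential that vanishes more slowly at $0$. A small power of $x$ is used there, and we use a logarithm. Let
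$$\ell(x)=\ln(e/x),\qquad h(x)=\frac{1-x}{\ell(x)}\quad(0<x\le1),\qquad h(0)=0 .$$

**Lemma 4.** *There is an absolute constant $C$ such that $\mathrm E\,[h(X_n)]\le C\lambda^n$ for every ternary-input DMC and all $n\ge0$.*

*Proof.* An admissible pair has $x\le x'\le9x$. Hence, for $x>0$ with $\ell(x)>\ln9$,
$$\frac{h(x^2)+h(x')}{h(x)}\le\frac{(1+x)\,\ell(x)}{2\ell(x)-1}+\frac{\ell(x)}{\ell(x)-\ln9}.$$
The right side tends to $3/2$ as $x\to0$. Fix an absolute constant $\delta\in(0,1)$ such that $h(x^2)+h(x')\le1.6\,h(x)$ for all admissible pairs with $x\le\delta$.

For $x>\delta$, we use $\ell\ge1$ and $f(x)\ge x(1-x)$ to get
$$h(x^2)+h(x')\le3(1-x)\le 3f(x)/\delta .$$
Combining the two ranges with (8),
$$\mathrm E\,[h(X_{n+1})]\le0.8\,\mathrm E\,[h(X_n)]+(1.5/\delta)\,\lambda^n .$$
Since $h\le1$ and $0.8\cdot20+1.5\le20\lambda$, the claim follows by induction with $C=20/\delta$. $\blacksquare$

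We can now prove the scaling bound.

**Proposition 1.** *For every $P_e^0\in(0,1)$ there is a constant $\beta$, depending only on $P_e^0$, with the following property. Let $W$ be any ternary-input DMC, let $0<R<I(W)$, and let $N=2^n$ satisfy*
$$N\ge\frac{\beta}{(I(W)-R)^{6.5}} .$$
*Then there is a polar code of blocklength $N$ and rate at least $R$ whose block error probability over $W$ under SC decoding is at most $P_e^0$.*

*Proof.* Put $\theta=(P_e^0/N)^2$, and choose the information set
$$\mathcal A=\big\{i:\ Z\big(W_N^{(i)}\big)\le P_e^0/N\big\}.$$
By (3) and Lemma 2, the block error probability is at most $P_e^0$. The rate is $P(X_n\le\theta)$.

When $X_n>\theta$, Lemma 2 gives $I(W_n)\le4(1-X_n)\le4\,\ell(\theta)\,h(X_n)$. Otherwise we use $I(W_n)\le1$. Taking expectations, (2) and Lemma 4 yield
$$I(W)\le P(X_n\le\theta)+4C\,\ell(\theta)\,\lambda^n . \tag{9}$$

From $\lambda^2<0.807$, $\lambda^4<0.652$ and $\lambda^{12}<0.278$ we get $\lambda^{13}<1/4$, that is, $\lambda<2^{-2/13}$. Also, $\ell(\theta)=1+2\ln(2^n/P_e^0)$ grows only linearly in $n$. The last term of (9) is therefore at most $\gamma N^{-2/13}$ for all $n\ge0$, where $\gamma$ depends only on $P_e^0$. With $\beta=\gamma^{13/2}$, the assumption on $N$ makes this term at most $I(W)-R$. Hence the rate is at least $R$. $\blacksquare$

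Since $I(W)-R\le1$, Proposition 1 implies the same statement with exponent $6.504$, which is [9, Proposition 2]. That proposition is printed with the words "binary-input channel", although it is derived for ternary inputs. The Appendix shows that our proof covers the binary reading too.

## IV. Future Research

Lemma 1 shows that the ternary Bhattacharyya process obeys the binary recursion, except that the upper bound $2Z-Z^2$ becomes $2Z+Z^2$. We chose $f$ so that Lemma 3 is easy to verify. The numerical methods of [5], [6] could be applied to this recursion to look for a smaller degree. The proof of Lemma 1 uses the fact that any two distinct elements of $\mathbb Z_3$ are neighbors. It would be interesting to find a comparable argument for larger primes.

## Appendix: Supplementary Material

### A. Proof of Lemma 2

Fix an output $y$ with $\mathbf a=\mathbf a(y)\ne0$, and suppose without loss of generality that $a_0$ is the largest entry. This output contributes $a_1^2+a_2^2\le a_0a_1+a_0a_2\le\zeta(\mathbf a)$ to $P_e(W)$. Summing over $y$ proves the first claim.

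Next, let $v_x=a_x^2/\|\mathbf a\|^2$ be the posterior probability of the input $x$. Using $\ln t\le t-1$ and $(\sqrt{v_x}+\sqrt{v_{x+1}})^2\le2$,
$$\begin{aligned}\sum_xv_x\ln(3v_x)&\le3\sum_xv_x^2-1=\sum_x(v_x-v_{x+1})^2\\&\le2\sum_x\big(\sqrt{v_x}-\sqrt{v_{x+1}}\big)^2=4\Big(1-\frac{\zeta(\mathbf a)}{\|\mathbf a\|^2}\Big).\end{aligned}$$
Multiplying by the output probability $\|\mathbf a\|^2$ and summing over $y$ gives $I(W)\ln3\le4(1-Z(W))$. Since $\ln3>1$, the second claim follows. $\blacksquare$

### B. Binary inputs

Section III uses only (2), (3) and Lemmas 1 and 2. For a binary-input DMC, take $Z=\sum_y\sqrt{W(y\mid0)W(y\mid1)}$ and measure $I(W)$ in bits. Then (2), (3) and $P_e(W)\le Z$ are standard [1]. The conclusion of Lemma 1 follows from the known relations [5, Equations (4)–(5)]
$$Z(W^+)=Z^2,\qquad Z\sqrt{2-Z^2}\le Z(W^-)\le2Z-Z^2 .$$
Finally, the computation above becomes
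$$\sum_xv_x\ln(2v_x)\le(v_0-v_1)^2\le2\big(1-2\sqrt{v_0v_1}\big),$$
so $I(W)\le(2/\ln2)(1-Z)\le4(1-Z)$. Proposition 1 therefore holds for binary-input DMCs as well.
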